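\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hh}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\II}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Temporal Difference Learning\\ with Reverse Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
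For policy evaluation from a single trajectory, we study temporal difference (TD) learning in a Hilbert space when the stored transitions are replayed backward in time. We prove that a constant step-size and a suitable number of replays (epochs) give minimax rates, with no penalty, projection or target network. If the value function lies in the hypothesis space, one backward pass suffices, and the dependence on the discount factor is optimal as well. The direction of the pass matters: on a family of two-state problems where it gives error $O(1/n)$, online TD has worst case error $\Omega(n^{-2/3})$ for all nonincreasing step-sizes and all averaging weights.
\end{abstract}

\section{Introduction}

Reinforcement learning systems estimate value functions from long streams of dependent observations, and usually do so by cheap stochastic updates. We ask whether this economy has a statistical price. For policy evaluation with linear or kernel features, the cheap method is temporal difference learning \cite{Sut88,TsiVan97}, and the benchmark is least squares TD (LSTD), which solves a linear system built from the whole sample. Penalized kernel LSTD is minimax optimal in both the sample size $n$ and the discount factor \cite{DWW24}; see \cite{DuaWai22} for trajectory data. To our knowledge, no such result is known for TD itself. The nonparametric analysis in \cite{BKB22} adds a penalty to the recursion and, for dependent data, a projection. Its rates do not improve with the spectral decay of the kernel, and optimality is left open.

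The gap is already visible in finite dimension. In regression, averaged stochastic gradient has error $O(1/n)$ however badly the features are conditioned \cite{BacMou13}, and \cite{LakSze18} asked how far this extends to TD. Along a trajectory, the bounds we know of are either of order $n^{-1/2}$ \cite{BRS18}, or involve the smallest eigenvalue of the feature covariance, in the error or in the required sample size \cite{BRS18,MPWB22,LLP21,STNM24}.

In practice TD is combined with experience replay, which stores transitions and processes them repeatedly. Playing them backward was already recommended in \cite{Lin92}. Uniform resampling has been analyzed as a way of approximating LSTD \cite{PKM21} and of weakening correlations \cite{NWBJN20}. Reverse replay has been analyzed for linear dynamical systems \cite{JKNN21}, where it was observed that reversing time turns the accumulated noise into a martingale, and for Q-learning with a target network \cite{ACJNN22,JLX24}. These results are finite dimensional, and the latter three reverse only short buffers. In regression with independent data, the number of passes is known to act as a regularization parameter \cite{RosVil15}, and rough targets require several passes \cite{PRB18}.

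We consider the simplest form of reverse replay: sweep the whole trajectory backward with a constant step-size, repeat, and average. We prove that this procedure attains the minimax rates under standard source and capacity conditions, also when the value function is outside the hypothesis space. The mixing time affects the sample size from which the rates hold, but not their constants. We determine the number of epochs required, up to the mixing time and logarithms. Finally, we prove that online TD with nonincreasing step-sizes cannot attain these rates in general. The guarantee of \cite{BacMou13} thus fails for TD run forward along a trajectory, while its analogue holds for TD run backward.

Section~\ref{sec:setting} describes the setting and the algorithm. Section~\ref{sec:main} states and discusses the results and outlines the argument. Examples are collected in Appendix~\ref{app:cases}, and complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:smooth}.

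\smallskip\noindent\textbf{Notation.} The inner product and norm of a Hilbert space are $\ip\cdot\cdot$ and $\|\cdot\|$, and $x\otimes x=\ip x\cdot x$. For a positive operator $A$ we write $\|w\|_A^2=\ip w{Aw}$, and $\preceq$ is the order of self-adjoint operators. The letter $C$ denotes a numerical constant that may change from line to line.

\section{Setting and Assumptions}\label{sec:setting}

Let $(s_i)_{i\ge0}$ be a stationary Markov chain with marginal law $\rho$, and let $(r_i)_{i\geq 0}$ be square integrable rewards. Given $\FF_i=\sigma(s_0,r_0,\dots,r_{i-1},s_i)$, the pair $(r_i,s_{i+1})$ is drawn from a fixed kernel evaluated at $s_i$. For a discount factor $\gamma\in[0,1)$, the value function is $V(s)=\E[\sum_{i\ge0}\gamma^ir_i\mid s_0=s]$. By the Bellman equation, the residuals
\[
\eps_i=r_i+\gamma V(s_{i+1})-V(s_i)
\]
satisfy $\E[\eps_i\mid\FF_i]=0$. We observe $s_0,r_0,\dots,s_{n-1},r_{n-1}$, and the error of an estimate $f$ is
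\[
\EE(f)=\|f-V\|_\rho^2=\int(f-V)^2\,d\rho .
\]
Estimates are built from a feature map $\phi$ with values in a separable Hilbert space $\hh$. Define $S\colon\hh\to L^2(\rho)$ by $Sw=\ip w{\phi(\cdot)}$, and set $\Sigma=S^*S$ and $L=SS^*$, so that $\|Sw\|_\rho=\|w\|_\Sigma$.

The mixing coefficient $\beta(k)$ is the supremum over $i$ of the total variation distance between the law of $((s_j)_{j\le i},(s_j)_{j\ge i+k})$ and the product of its two marginals. The following assumption is in force throughout.

\begin{ass}\label{ass:one}
There are $R,\sigma>0$ and $\tmix\ge1$ such that $\beta(k)\le2e^{-k/\tmix}$ for all $k$ and, almost surely,
\[
\|\phi(s_i)\|\le1,\qquad |V(s_i)|\le R,\qquad \E[\eps_i^2\mid\FF_i]\le\sigma^2 .
\]
\end{ass}

The chain need not be reversible, and the range of $S$ need not be invariant under the transition operator. Mixing is used only through an integer $\tau\ge1$ such that
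\begin{equation}\label{eq:tau}
\beta(\tau)\le n^{-2}\qquad\text{and}\qquad 2\tau\le n .
\end{equation}
For large $n$ one can take $\tau=\lceil3\tmix\log n\rceil$, and for independent states $\tau=1$.

Since $\tr\Sigma\le1$, there is an orthonormal basis $(\psi_j)$ of $\hh$ with $\Sigma\psi_j=\mu_j\psi_j$. For $\lambda>0$ we use three standard measures of dimension,
\[
\NN(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad
\II(\lambda)=\sum_j\log\Big(1+\frac{\mu_j}\lambda\Big),\qquad
\NN_\infty(\lambda)=\operatorname*{ess\,sup}_s\|\phi(s)\|^2_{(\Sigma+\lambda)^{-1}} .
\]
All three are at most $1/\lambda$, and $\NN\le\II$. The next assumption is needed only for explicit rates.

\begin{ass}\label{ass:two}
There are $\nu\in(0,1]$, $\alpha>1$, $\theta\in[1/\alpha,1]$ and $c_0\ge1$ such that $V=L^\nu g$ with $\|g\|_\rho\le R$, the $j$-th largest eigenvalue of $\Sigma$ is at most $c_0j^{-\alpha}$, and $\NN_\infty(\lambda)\le c_0\lambda^{-\theta}$ for all $\lambda>0$.
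\end{ass}

These are the source, capacity and embedding conditions of kernel regression \cite{FisSte20}. For $\nu=1/2$ the first says that $V=Sw^*$ with $\|w^*\|\le R$, while for $\nu<1/2$ it allows $V$ to be outside the range of $S$. The last always holds with $\theta=1$.

\subsection{Temporal Difference Learning with Reverse Replay}

We study the following procedure.

\begin{mdframed}
Let $\eta\in(0,1]$. Set $x_i=\phi(s_i)$ and $\eta_i=\eta/(1+\eta\|x_i\|^2)$ for $i<n$, and set $x_n=0$. The \emph{sweep} from $w\in\hh$ is given by $u_n=w$ and
\begin{equation}\label{eq:sweep}
u_i=u_{i+1}+\eta_i\big(r_i+\gamma\ip{u_{i+1}}{x_{i+1}}-\ip{u_{i+1}}{x_i}\big)x_i,\qquad i=n-1,\dots,0 .
\end{equation}
Perform $t$ sweeps, the first from $0$ and each later one from the last iterate of its predecessor. Let $\hat w_t$ be the average of the $nt$ iterates produced, and let $\hat V_t$ be $S\hat w_t$ truncated to $[-R,R]$.
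\end{mdframed}

Each sweep is an epoch, and \eqref{eq:sweep} is the usual TD(0) update. The normalization of the step is that of implicit TD \cite{TTMA14}. When $\|\phi\|$ is constant, as for tabular features or translation invariant kernels, $\eta_i$ is simply a constant. Setting $x_n=0$ treats the end of the trajectory as terminal, as in pathwise LSTD \cite{LGM12}. Truncation is applied to the output only. The recursion contains no penalty, but we will see that
\begin{equation}\label{eq:lambda}
\lambda=\frac1{(1-\gamma)\,\eta\, n\,t}
\end{equation}
plays the role of one. From now on, $\lambda$ denotes this quantity.

\section{Early stopping for reverse experience replay}\label{sec:main}

We start with consistency, continue with finite sample bounds and rates, and end with lower bounds.

\begin{theorem}[Consistency]\label{thm:cons}
Suppose that $V$ is in the closure of the range of $S$. Let $\eta=1/n$, and let $t=t(n)$ satisfy $t\to\infty$ and $t(\log n)^2/n\to0$. Then $\E\,\EE(\hat V_t)\to0$.
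\end{theorem}

Here the step-size requires no knowledge of the chain, and early stopping provides all the regularization. The next result allows much larger steps.

\begin{theorem}[Finite sample bounds]\label{thm:main}
Let $\tau$ satisfy \eqref{eq:tau}.
\begin{enumerate}
\item Suppose that $V=Sw^*$, $t=1$ and $\eta\le1/\tau$. Then
\[
\E\,\EE(S\hat w_1)\le C\Big(\lambda\|w^*\|^2+\frac{\sigma^2\NN(\lambda)}{(1-\gamma)^2n}\Big).
\]
\item Let $t\ge1$, set $\kappa=\min\{(1-\gamma)^{-1},\,2+2\eta n\}$, and suppose that
\begin{equation}\label{eq:cond}
\tau\log n\,\Big(\eta(1+\log n)+\frac{\NN_\infty(\lambda)}n\Big)\le\frac1{200}.
\end{equation}
Then
\[
\E\,\EE(\hat V_t)\le C\Big(\inf_{h\in\hh}\Big\{\frac{\EE(Sh)}{1-\gamma}+\lambda\|h\|^2\Big\}
+\frac{\sigma^2\,\II(\lambda/\kappa)}{(1-\gamma)^2n}+\frac{R^2}{(1-\gamma)n}\Big).
\]
\end{enumerate}
\end{theorem}

The mixing time restricts the admissible parameters, but it does not multiply the variance terms. Balancing the two main terms gives a priori stopping rules.

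\begin{theorem}[Rates]\label{thm:rates}
Let Assumption~\ref{ass:two} hold with $2\nu+1/\alpha>\theta$. Set $T_n=n^{\alpha/(2\nu\alpha+1)}$ and $\tau=\lceil3\tmix\log n\rceil$. The following hold for $n\ge n_0$, where $n_0$ depends only on $\gamma$ and the constants in the assumptions.
\begin{enumerate}
\item For $\eta=1/n$ and $t=\lceil T_n\rceil$,
\begin{equation}\label{eq:rate}
\E\,\EE(\hat V_t)\le C_1\,n^{-\frac{2\nu\alpha}{2\nu\alpha+1}},
\end{equation}
where $C_1$ depends only on $\gamma,R,\sigma,\alpha,c_0$.
\item If $\nu\le1/2$, then \eqref{eq:rate} also holds for $t=\lceil400\,\tau(1+\log n)^2\,T_n/n\rceil$ and $\eta=T_n/(nt)$.
\item If $\nu=1/2$, a single epoch with a suitable step-size gives
\[
\E\,\EE(S\hat w_1)\le C_2\,R^2\Big(\frac{\sigma^2}{R^2(1-\gamma)^2n}\Big)^{\frac\alpha{\alpha+1}},
\]
where $C_2$ depends only on $\alpha$ and $c_0$.
\end{enumerate}
\end{theorem}

To assess these rates, let $\mathcal P$ be the class of all chains, rewards and feature maps that satisfy Assumptions~\ref{ass:one} and~\ref{ass:two} with given constants.

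\begin{theorem}[Lower bounds]\label{thm:lower}
Let $H=\min\{\tmix,(1-\gamma)^{-1}\}$.
\begin{enumerate}
\item There is $c_1>0$, depending only on $\nu$ and $\alpha$, such that for all large $n$ every estimator $\hat V$ satisfies
\[
\sup_{\mathcal P}\E\,\EE(\hat V)\ge c_1R^2\Big(\frac{\sigma^2H^2}{R^2n}\Big)^{\frac{2\nu\alpha}{2\nu\alpha+1}} .
\]
\item For all $n$, $t$ and $\eta\in(0,1]$, we have $\sup_{\mathcal P}\E\,\EE(\hat V_t)\ge\frac14R^2\min\{1,(2\eta nt)^{-2\nu}\}$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:rate} is the minimax rate. If $\tmix\ge(1-\gamma)^{-1}$, Theorem~\ref{thm:rates}(iii) is optimal jointly in $n$, $\gamma$, $\sigma$ and $R$. By (ii), attaining \eqref{eq:rate} takes at least a constant times $T_n/n$ epochs, which Theorem~\ref{thm:rates}(ii) matches up to a factor $\tmix\log^3n$. In particular, for $\nu\le1/2$ one epoch eventually suffices if $2\nu+1/\alpha>1$, and polynomially many are necessary if $2\nu+1/\alpha<1$.

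Our last result concerns the direction of the pass. Let $\mathcal Q$ be the class of problems with i.i.d.\ states taking at most two values, $\hh=\R^2$, $\|\phi\|\le1$, $|r_i|\le1$, and $V=Sw^*$ with $\|w^*\|\le1$. Online TD(0) is the recursion
\begin{equation}\label{eq:online}
w_0=0,\qquad w_{i+1}=w_i+\delta_i\big(r_i+\ip{w_i}{\gamma\phi(s_{i+1})-\phi(s_i)}\big)\phi(s_i).
\end{equation}

\begin{theorem}[Forward versus backward]\label{thm:online}
Let $n\ge2$. For all deterministic step-sizes $1\ge\delta_0\ge\dots\ge\delta_{n-1}\ge0$ and all deterministic weights $q_0,\dots,q_n\ge0$ with sum one,
\[
\sup_{\mathcal Q}\E\,\EE\Big(S\sum_iq_iw_i\Big)\ge2^{-17}\gamma^4\,n^{-2/3}.
\]
In contrast, one backward sweep with $\eta=1$ satisfies $\sup_{\mathcal Q}\E\,\EE(S\hat w_1)\le C(1-\gamma)^{-2}n^{-1}$.
\end{theorem}

For $\nu=1/2$, $\theta=1$ and large enough constants we have $\mathcal Q\subset\mathcal P$. Online TD with such steps and weights therefore misses the minimax rate when $\gamma>0$ and $\alpha>2$.

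\subsection{Discussion}

The closest result on TD is \cite{BKB22}, whose rate is $n^{-2\nu/(2\nu+1)}$ up to logarithms, for $\nu\in(0,1]$. Theorem~\ref{thm:rates} improves this exponent to the optimal one over the same range of $\nu$, and removes the penalty and the projection. For $\nu=1/2$ we obtain the rate proved for kernel LSTD in \cite{DWW24}, including the discount factor, at the cost of one pass. That work assumes independent transitions and bounded eigenfunctions, and uses the average of the conditional variance where we use its supremum. The condition $2\nu+1/\alpha>\theta$ is the one under which \cite{FisSte20} obtains the same rate for kernel ridge regression. The threshold $2\nu+1/\alpha=1$ between one and many passes is the one found for regression in \cite{DieBac16,PRB18}.

Constant step-sizes are known to produce an asymptotic bias under Markovian sampling \cite{NWBJN20,HCX23}. Theorem~\ref{thm:online} shows that decreasing the steps does not cure this uniformly, because the bias created by the early steps remains in directions of small variance. The theorem does not cover extrapolation with negative weights, or discarding data so as to make the remaining transitions nearly independent \cite{STNM24}. The latter divides the sample size by the mixing time.

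Our analysis has some limits. It concerns on-policy evaluation and stores the whole trajectory, whereas \cite{ACJNN22} treats control with bounded buffers. The bounds hold in expectation, and the stopping rules depend on $\nu$ and $\alpha$. We claim optimality in $\gamma$ only for $\nu=1/2$, and optimality of the number of epochs only for $\nu\le1/2$.

\subsection{Elements of the proof}

\paragraph{Error decomposition.}
The iterates are linear in the starting point and the rewards, and $r_i=V(s_i)-\gamma V(s_{i+1})+\eps_i$. Let $w^\circ$ be the average produced by the algorithm with the rewards $V(s_i)-\gamma V(s_{i+1})$. For the sweep from $0$ with rewards $\eps_i$, let $\xi=u_0$ and $\zeta=\frac1n\sum_{i<n}u_i$. For the sweep from $w$ with zero rewards, let $Mw=u_0$ and $\bar Mw=\frac1n\sum_{i<n}u_i$. As in \cite{RosVil15}, we regard an epoch as one random affine map, here $w\mapsto Mw+\xi$, and iterate it. This gives
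\begin{equation}\label{eq:dec}
\hat w_t=w^\circ+\zeta+\bar M\bar w,\qquad \bar w=\frac1t\sum_{k=0}^{t-1}\sum_{j=0}^{k-1}M^j\xi .
\end{equation}
We call $\EE(Sw^\circ)$ the approximation error and $\|\zeta+\bar M\bar w\|_\Sigma^2$ the sample error.

\paragraph{Main steps.}\ \\
\textbf{STEP 1 (Lemmas~\ref{lem:energy}--\ref{lem:epoch}).} A TD update need not be a contraction, but a sweep is, on every trajectory. Its adjoint is a recursion of the same form that runs forward in time. Hence each $\eps_i$ enters $\xi$ and $\zeta$ with an $\FF_i$-measurable coefficient.

\smallskip\noindent
\textbf{STEP 2 (Lemma~\ref{lem:adapted} and Proposition~\ref{prop:paths}).} We pass from the errors at the states being replayed to errors in $L^2(\rho)$. After the first epoch every iterate depends on all the data. We therefore prove a concentration inequality that holds for all sequences in $\hh$ at once, in a norm involving half a derivative in time.

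\smallskip\noindent
\textbf{STEP 3 (Proposition~\ref{prop:zeta}).} We bound $\zeta$ by applying the first two steps to the adjoint recursion, one eigenvector of $\Sigma$ at a time.

\smallskip\noindent
\textbf{STEP 4 (Proposition~\ref{prop:carry}).} We bound $\bar M\bar w$. Although the same $\xi$ is added in every epoch, it can be large only in directions that the epoch map damps.

\smallskip\noindent
\textbf{STEP 5 (Proposition~\ref{prop:approx}).} We bound the approximation error.

\smallskip\noindent
\textbf{STEPS 6 and 7.} We combine the estimates and construct the examples for the lower bounds.

\appendix

\section{Some Special Cases}\label{app:cases}

\paragraph{Linear features.} If $\hh=\R^d$ and $V=Sw^*$, Theorem~\ref{thm:main}(i) with $\eta=1/\tau$ gives
\[
\E\,\EE(S\hat w_1)\le C\Big(\frac{\tau\|w^*\|^2}{(1-\gamma)n}+\frac{\sigma^2d}{(1-\gamma)^2n}\Big)
\]
after $O(nd)$ operations. No eigenvalue of $\Sigma$ appears. In the tabular case, the bound does not involve the smallest stationary probability.

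\paragraph{Kernels.} If $\hh$ is a reproducing kernel Hilbert space, the iterates are combinations of $x_0,\dots,x_{n-1}$, and each update changes one coefficient. An epoch takes $O(n^2)$ kernel evaluations and $O(n)$ memory. A direct solution of kernel LSTD takes $O(n^3)$ operations.

\paragraph{Sobolev classes.} Let $\hh$ be the Sobolev space of order $m>d/2$ on $[0,1]^d$, and let $\rho$ have a density bounded above and away from zero. If $V$ is bounded and has Sobolev smoothness $k\in(0,m]$, then Assumption~\ref{ass:two} holds with $\alpha=2m/d$, $\theta=1/\alpha$ and $\nu=k/(2m)$. The rate is $n^{-2k/(2k+d)}$ for all such $k$, and one epoch suffices if $k>m-d/2$.

\section{Proofs}\label{app:proofs}

Sums over $i$ run from $0$ to $n-1$ unless stated otherwise.

\subsection{Preliminary Results}

We first recall the Bernstein inequality of \cite{HKZ12}.

\begin{theorem}\label{thm:bern}
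Let $Z_1,\dots,Z_m$ be independent, centered, self-adjoint Hilbert--Schmidt operators with $\|Z_j\|\le v$, $\|\sum_j\E Z_j^2\|\le v$ and $\tr\sum_j\E Z_j^2\le vk$. For $z\ge2.6$,
\[
\mathbb P\Big(\Big\|\sum_jZ_j\Big\|>\sqrt{2vz}+vz/3\Big)\le2ke^{-z/2}.
\]
\end{theorem}

It is stated there for the largest eigenvalue of a sum of matrices, with right hand side $kz/(e^z-z-1)\le ke^{-z/2}$. The form above follows by applying it to the compressions of $\pm Z_j$ to increasing finite dimensional subspaces.

Given an operator $M$ with $\|M\|\le1$ and an integer $t\ge1$, define
\[
D=(I-M^*M)^{1/2},\qquad D_*=(I-MM^*)^{1/2},\qquad [w]^2=\|Dw\|^2+\|w\|^2/t .
\]
Then $[\,\cdot\,]$ is a norm, and $\|Dw\|^2=\|w\|^2-\|Mw\|^2$. The next lemma rests on the classical unitary dilation of a contraction \cite{NagFoi70}.

\begin{lemma}\label{lem:dil}
Let $w_0=0$ and $w_{k+1}=Mw_k+\xi$. Then $\big[\frac1t\sum_{k<t}w_k\big]^2\le8\ip\xi{(D_*^2+1/t)^{-1}\xi}$.
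\end{lemma}

\begin{proof}
Let $q=(D_*^2+1/t)^{-1}\xi$, $a=D_*q$ and $b=q/\sqrt t$. Then $\xi=D_*a+b/\sqrt t$ and $\|a\|^2+\|b\|^2=\ip\xi q$. By linearity we may treat the two parts of $\xi$ separately.

Suppose that $w_{k+1}=Mw_k+D_*a$. Since $M^*D_*=DM^*$, expanding the squares gives
\[
\|w_{k+1}\|^2+\|Dw_k-M^*a\|^2=\|w_k\|^2+\|a\|^2 .
\]
Hence $\|w_k\|^2\le t\|a\|^2$ for $k\le t$, and $\sum_{k<t}\|Dw_k-M^*a\|^2\le t\|a\|^2$. It follows that $\frac1t\sum_{k<t}[w_k]^2\le5\|a\|^2$.

Suppose that $w_{k+1}=Mw_k+b/\sqrt t$. Then $\|w_k\|\le\sqrt t\,\|b\|$ for $k\le t$, so $\|Mw_k\|^2\ge\|w_{k+1}\|^2-2\|b\|^2$ for $k<t$. Telescoping gives $\sum_{k<t}\|Dw_k\|^2\le2t\|b\|^2$, and thus $\frac1t\sum_{k<t}[w_k]^2\le3\|b\|^2$.

We conclude by convexity and $(\sqrt5\|a\|+\sqrt3\|b\|)^2\le8(\|a\|^2+\|b\|^2)$.
\end{proof}

The following argument goes back to \cite{LaiWei82}.

\begin{lemma}\label{lem:self}
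Let $g_i\in\hh$ be bounded and $\FF_i$-measurable, and set $G=\sum_ig_i\otimes g_i$. For $c>0$,
\[
\E\Big\|\sum_i\eps_ig_i\Big\|^2_{(G+c)^{-1}}\le\sigma^2\sum_j\log\Big(1+\frac{\E\ip{\psi_j}{G\psi_j}}c\Big).
\]
\end{lemma}

\begin{proof}
Let $m_i=\sum_{l\le i}\eps_lg_l$, $A_i=c+\sum_{l\le i}g_l\otimes g_l$ and $z_i=\ip{g_i}{A_{i-1}^{-1}g_i}$. The quantities $A_i$, $g_i$ and $m_{i-1}$ are $\FF_i$-measurable. Moreover $A_i^{-1}\preceq A_{i-1}^{-1}$, and $\ip{g_i}{A_i^{-1}g_i}=z_i/(1+z_i)\le\log(1+z_i)$. Therefore
\[
\E\|m_i\|^2_{A_i^{-1}}\le\E\|m_{i-1}\|^2_{A_{i-1}^{-1}}+\sigma^2\,\E\log(1+z_i).
\]
Now $\sum_i\log(1+z_i)=\log\det(I+G/c)=\sum_j\ip{\psi_j}{\log(I+G/c)\psi_j}$. Apply Jensen's inequality first to the spectral measure of $G$ at $\psi_j$, and then to the expectation.
\end{proof}

\subsection{Proof of STEP 1}

For a sweep with arbitrary rewards, put $v_i=\ip{u_i}{x_i}$, so that $v_n=0$. Taking the inner product of \eqref{eq:sweep} with $x_i$ shows that $r_i+\gamma v_{i+1}-v_i$ equals the bracket in \eqref{eq:sweep} divided by $1+\eta\|x_i\|^2$. Hence
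\begin{equation}\label{eq:impl}
u_i=u_{i+1}+\eta\,(r_i+\gamma v_{i+1}-v_i)\,x_i .
\end{equation}
This form leads to a telescoping inequality, similar to the one used for a modified forward TD in \cite{SchWar96}.

\begin{lemma}\label{lem:energy}
Let vectors $y_j,x'_j,f\in\hh$ and real numbers $e_j$ satisfy
\[
y_j=y_{j-1}+\eta(\gamma e_{j-1}-e_j)x'_j+\eta f,\qquad j=1,\dots,m,
\]
and put $a_j=\ip{y_j}{x'_j}-e_j$. Then
\[
\|y_m\|^2+\eta(1-\gamma)\sum_{j=1}^me_j^2\le\|y_0\|^2+\eta e_0^2+\eta\sum_{j=1}^m\big(a_j^2+2\ip f{y_j}\big).
\]
\end{lemma}

\begin{proof}
With $d=\gamma e_{j-1}-e_j$ we have $2de_j=\gamma^2e_{j-1}^2-e_j^2-d^2$ and $2da_j\le d^2+a_j^2$. Thus
\[
\|y_j\|^2-\|y_{j-1}\|^2\le2\ip{y_j}{y_j-y_{j-1}}\le\eta\big(\gamma^2e_{j-1}^2-e_j^2+a_j^2+2\ip f{y_j}\big).
\]
Sum over $j$ and use $1-\gamma^2\ge1-\gamma$.
\end{proof}

For $y,f\in\hh$, define the \emph{adjoint recursion} by $z_{-1}=y$, $p_{-1}=0$ and
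\begin{equation}\label{eq:adj}
z_i=z_{i-1}+\eta(\gamma p_{i-1}-p_i)x_i+\eta f,\qquad p_i=\ip{z_i}{x_i},\qquad i=0,\dots,n-1 .
\end{equation}
Since $I+\eta x_i\otimes x_i$ is invertible, this determines $z_i$ as a function of $s_0,\dots,s_i$.

\begin{lemma}\label{lem:dual}
For every sweep and all $y,f\in\hh$,
\[
\ip y{u_0}+\eta\sum_i\ip f{u_i}=\ip{z_{n-1}}{u_n}+\eta\sum_ir_ip_i .
\]
\end{lemma}

\begin{proof}
Summation by parts gives
\[
\sum_i\ip{z_i}{u_i-u_{i+1}}=\ip y{u_0}-\ip{z_{n-1}}{u_n}+\sum_i\ip{z_i-z_{i-1}}{u_i}.
\]
Substitute \eqref{eq:impl} and \eqref{eq:adj}. The sums $\sum_ip_i(\gamma v_{i+1}-v_i)$ and $\sum_i(\gamma p_{i-1}-p_i)v_i$ cancel, because $v_n=p_{-1}=0$.
\end{proof}

From now on, $M$ is the operator in \eqref{eq:dec}. The martingale representation in (ii) below is the effect of time reversal exploited in \cite{JKNN21}.

\begin{lemma}\label{lem:epoch}
The following hold on every trajectory.
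\begin{enumerate}
\item The sweep from $w$ with zero rewards satisfies $\|u_i\|\le\|w\|$ for all $i$, so $\|M\|\le1$. Moreover, $\eta(1-\gamma)\sum_iv_i^2\le\|Dw\|^2$.
\item We have $\xi=\eta\sum_i\eps_ig_i$, where $g_i$ is $\FF_i$-measurable and $\|g_i\|\le1$. The operator $G=\sum_ig_i\otimes g_i$ satisfies
\[
\eta(1-\gamma)G\preceq D_*^2\qquad\text{and}\qquad G\preceq\kappa\sum_ix_i\otimes x_i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Apply Lemma~\ref{lem:energy} to \eqref{eq:impl}, read from index $n$ downward, with $e=v$ and $f=0$.

(ii): Consider \eqref{eq:adj} with $f=0$. Lemma~\ref{lem:energy} with $e=p$ gives
\[
\|z_m\|^2+\eta(1-\gamma)\sum_{i\le m}p_i^2\le\|y\|^2,\qquad 0\le m<n .
\]
So $p_i=\ip y{g_i}$ for a vector $g_i$ of norm at most one, depending only on $s_0,\dots,s_i$. Lemma~\ref{lem:dual} yields both the formula for $\xi$ and $z_{n-1}=M^*y$. Since $\ip y{Gy}=\sum_ip_i^2$, the first operator inequality follows.

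Next, apply Lemma~\ref{lem:energy} to $z_i-y$, again with $e=p$. With $X=\sum_i\ip y{x_i}^2$, we get $(1-\gamma)\sum_ip_i^2\le X$ and $\|z_i-y\|^2\le\eta X$ for all $i$. The latter implies $\sum_ip_i^2\le(2+2\eta n)X$. Hence $\sum_ip_i^2\le\kappa X$.
\end{proof}

\subsection{Proof of STEP 2}

The first lemma covers sequences that depend on only one side of the trajectory.

\begin{lemma}\label{lem:adapted}
Let $y_0,\dots,y_{n-1}$ be random vectors with $\|y_i\|\le b$. Suppose that each $y_i$ is a function of $(s_l)_{l\le i}$, or that each is a function of $(s_l)_{l\ge i}$. Then
\[
\E\sum_i\|y_i\|_\Sigma^2\le6\,\E\sum_i\ip{y_i}{x_i}^2+8\tau^2\,\E\sum_{i\le n-2}\|y_{i+1}-y_i\|^2+\frac{3b^2}n .
\]
\end{lemma}

\begin{proof}
The two cases are symmetric, so we consider the first. For $0\le j<n-\tau$ let $\Delta_j=\sum_{l=j}^{j+\tau-1}\|y_{l+1}-y_l\|$. Then $\sum_j\Delta_j^2\le\tau^2\sum_l\|y_{l+1}-y_l\|^2$. By \eqref{eq:tau},
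\[
\E\|y_j\|_\Sigma^2\le\E\ip{y_j}{x_{j+\tau}}^2+\frac{b^2}{n^2}\le2\,\E\ip{y_{j+\tau}}{x_{j+\tau}}^2+2\,\E\Delta_j^2+\frac{b^2}{n^2}.
\]
For the last $\tau$ indices use $\|y_i\|_\Sigma^2\le2\|y_{i-\tau}\|_\Sigma^2+2\Delta_{i-\tau}^2$, which is possible since $2\tau\le n$. Summing proves the claim.
\end{proof}

The next statement needs no measurability condition, so it applies to all epochs. The test sequence in its proof is a discrete version of the Hilbert transform device of \cite{Kap66} for parabolic equations.

\begin{proposition}\label{prop:paths}
Assume \eqref{eq:tau} and \eqref{eq:cond}. There is an event $\GG$ of probability at least $1-5/n$ on which the following hold.
\begin{enumerate}
\item For every $w\in\hh$, we have $\|w\|^2_{\Sigma+\lambda}\le\frac2n\sum_i\ip w{x_i}^2+2\lambda\|w\|^2$.
\item Whenever $y_0,\dots,y_{n-1}\in\hh$ and $d_0,\dots,d_{n-2}\in\R$ satisfy $y_i-y_{i+1}=\eta d_ix_i$,
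\[
\sum_i\|y_i\|_\Sigma^2\le4\sum_i\ip{y_i}{x_i}^2+6\sum_{i\le n-2}d_i^2+4\lambda\sum_i\|y_i\|^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{A norm on sequences.} Let $\nabla$ be the $n\times n$ matrix with $(\nabla c)_i=c_i-c_{i+1}$ for $i\le n-2$ and $(\nabla c)_{n-1}=0$, and let $\Lambda=(\nabla^*\nabla)^{1/2}$. The matrix $\nabla^*\nabla$ is the Laplacian of a path. So $\Lambda$ has eigenvalues $2\sin(\pi k/2n)\ge2k/n$ for $k=0,\dots,n-1$. The squared entries of its normalized cosine eigenvectors are at most $2/n$, and equal $1/n$ for $k=0$. Let matrices act on $\hh^n$ through the index $i$, and define $Q$ on $\hh^n$ by
\[
\|y\|_Q^2=\sum_i\|y_i\|^2_{\Sigma+\lambda}+\eta^{-1}\ip y{\Lambda y}.
\]
Let $X_i\in\hh^n$ have $x_i$ in position $i$ and zeros elsewhere. Diagonalizing $\Lambda$, we get
\[
\ip{X_i}{Q^{-1}X_i}\le\frac{\NN_\infty(\lambda)}n+\sum_{k=1}^{n-1}\frac2n\cdot\frac{\eta n}{2k}\le\frac{\NN_\infty(\lambda)}n+\eta(1+\log n)=:\ell .
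\]

\emph{Concentration.} Let $Y_i=(Q^{-1/2}X_i)\otimes(Q^{-1/2}X_i)$. Then $\tr Y_i\le\ell\le1$, and $\sum_i\E Y_i\preceq I$ by stationarity. Split the indices into consecutive blocks of length $\tau$, the last possibly shorter. For a block $J$, put $Y_J=\sum_{i\in J}Y_i$ and $Z_J=Y_J-\E Y_J$. Since $0\preceq Y_J\preceq\tau\ell I$, we have $\|Z_J\|\le\tau\ell$ and $\E Z_J^2\preceq\tau\ell\,\E Y_J$.

We use the blocking argument of \cite{Yu94}. By induction from the definition of $\beta$, the joint law of $m$ blocks of the same parity is within $(m-1)\beta(\tau)$ of the product of their laws in total variation. Treating the odd blocks as independent, and likewise the even ones, therefore costs at most $n\beta(\tau)\le1/n$ in probability. Apply Theorem~\ref{thm:bern} to each parity with $v=\tau\ell$, $k=n$ and $z=4\log n$. By \eqref{eq:cond}, $\sqrt{2vz}+vz/3\le1/4$. So $\|\sum_i(Y_i-\E Y_i)\|\le1/2$ on an event $\GG$ of probability at least $1-5/n$. Equivalently, on $\GG$,
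\begin{equation}\label{eq:rip}
\Big|\sum_i\ip{y_i}{x_i}^2-\sum_i\|y_i\|_\Sigma^2\Big|\le\frac12\|y\|_Q^2\qquad\text{for all }y\in\hh^n .
\end{equation}
Taking $y$ constant proves (i).

\emph{The time derivative.} Let $U=\nabla\Lambda^+$, where $\Lambda^+$ is the pseudoinverse. Then $\|U\|\le1$ and $\nabla^*U=\Lambda$. Every $c$ in the range of $U$ has $c_{n-1}=0$, and hence $\|\nabla^*c\|^2=c_0^2+\|\nabla c\|^2\ge\|\Lambda c\|^2$. Therefore
\[
(U^*\Lambda U)^2\preceq U^*\Lambda^2U\preceq\Lambda^2 .
\]
The square root is operator monotone, so $U^*\Lambda U\preceq\Lambda$. Together with $\|U\|\le1$, this gives $\|Uy\|_Q\le\|y\|_Q$.

Now let $y$ and $d$ be as in (ii). Applying \eqref{eq:rip} to $Uy$, we find
\[
\eta^{-1}\ip y{\Lambda y}=\eta^{-1}\ip{\nabla y}{Uy}=\sum_{i\le n-2}d_i\ip{x_i}{(Uy)_i}\le\sqrt{3/2}\,\|d\|\,\|y\|_Q\le\frac32\|d\|^2+\frac14\|y\|_Q^2 .
\]
Adding this to \eqref{eq:rip} for $y$ gives
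\[
\|y\|_Q^2\le\sum_i\ip{y_i}{x_i}^2+\lambda\sum_i\|y_i\|^2+\frac32\|d\|^2+\frac34\|y\|_Q^2,
\]
and (ii) follows.
\end{proof}

Apply (ii) to the sweep from $w$ with zero rewards, for which $\sum_id_i^2\le4\sum_iv_i^2$. By convexity and Lemma~\ref{lem:epoch}(i), on $\GG$,
\begin{equation}\label{eq:Mbar}
\|\bar Mw\|_\Sigma^2\le\frac{28}n\sum_iv_i^2+4\lambda\|w\|^2\le\frac{28}{(1-\gamma)\eta n}\,[w]^2\qquad\text{for all }w\in\hh .
\end{equation}

\subsection{Proof of STEP 3}

\begin{proposition}\label{prop:zeta}
If \eqref{eq:tau} holds and $\eta\tau\le1$, then $\E\|\zeta\|_\Sigma^2\le720\,\sigma^2\NN(\lambda)/((1-\gamma)^2n)$.
\end{proposition}

\begin{proof}
Fix $j$ with $\mu_j>0$. Consider \eqref{eq:adj} with $y=0$ and $f=\psi_j$, and let $P=\E\sum_ip_i^2$. By Lemma~\ref{lem:dual}, $\ip{\psi_j}\zeta=\frac1n\sum_i\eps_ip_i$. As $p_i$ is $\FF_i$-measurable,
\begin{equation}\label{eq:zj}
\E\ip{\psi_j}\zeta^2\le\sigma^2P/n^2 .
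\end{equation}
Lemma~\ref{lem:energy} gives, for $0\le m<n$,
\begin{equation}\label{eq:zen}
\|z_m\|^2+\eta(1-\gamma)\sum_{i\le m}p_i^2\le2\eta\sum_{i\le m}\ip{\psi_j}{z_i}.
\end{equation}
We derive two bounds on $P$. First, \eqref{eq:zen} implies $\max_i\|z_i\|\le2\eta n$, and then $(1-\gamma)P\le4\eta n^2$. By \eqref{eq:lambda} and $t\ge1$, this gives $(1-\gamma)^2\mu_jP\le4n\mu_j/\lambda$.

Second, $\|z_i-z_{i-1}\|^2\le3\eta^2(p_{i-1}^2+p_i^2+1)$, so Lemma~\ref{lem:adapted} with $b=2\eta n$ yields
\[
\mu_j\,\E\sum_i\ip{\psi_j}{z_i}^2\le\E\sum_i\|z_i\|_\Sigma^2\le54P+36n .
\]
By \eqref{eq:zen} and the Cauchy--Schwarz inequality, $(1-\gamma)^2\mu_jP^2\le4n(54P+36n)$. If $P\ge n$, it follows that $(1-\gamma)^2\mu_jP\le360n$. If $P<n$, the same bound is trivial.

Altogether, $(1-\gamma)^2\mu_jP\le360n\min\{1,\mu_j/\lambda\}\le720n\mu_j/(\mu_j+\lambda)$. Multiply \eqref{eq:zj} by $\mu_j$ and sum over $j$.
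\end{proof}

\subsection{Proof of STEP 4}

\begin{proposition}\label{prop:carry}
Under \eqref{eq:tau} and \eqref{eq:cond}, $\E\big(\mathbf 1_\GG\|\bar M\bar w\|_\Sigma^2\big)\le224\,\sigma^2\II(\lambda/\kappa)/((1-\gamma)^2n)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:epoch}(ii) and \eqref{eq:lambda} give $D_*^2+1/t\succeq\eta(1-\gamma)(G+n\lambda)$. By \eqref{eq:Mbar} and Lemma~\ref{lem:dil}, on $\GG$,
\[
\|\bar M\bar w\|_\Sigma^2\le\frac{224}{(1-\gamma)\eta n}\ip\xi{(D_*^2+1/t)^{-1}\xi}\le\frac{224}{(1-\gamma)^2n}\Big\|\sum_i\eps_ig_i\Big\|^2_{(G+n\lambda)^{-1}} .
\]
Bound the expectation of the right hand side by Lemma~\ref{lem:self} with $c=n\lambda$. Lemma~\ref{lem:epoch}(ii) gives $\E\ip{\psi_j}{G\psi_j}\le\kappa n\mu_j$, which concludes the proof.
\end{proof}

\subsection{Proof of STEP 5 -- approximation error}

\begin{proposition}\label{prop:approx}
Assume \eqref{eq:tau}.
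\begin{enumerate}
\item Assume \eqref{eq:cond}. On $\GG$, for all $h\in\hh$ and all real $V_0,\dots,V_n$, the average $w'$ produced with the rewards $V_i-\gamma V_{i+1}$ satisfies
\[
\|w'-h\|_\Sigma^2\le44\Big(\lambda\|h\|^2+\frac1{(1-\gamma)n}\sum_{i=0}^n\big(V_i-\ip h{x_i}\big)^2\Big).
\]
\item If $V=Sw^*$, $t=1$ and $\eta\tau\le1$, then $\E\|w^\circ-w^*\|_\Sigma^2\le82\lambda\|w^*\|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a_i=V_i-\ip h{x_i}$ and $B=\|h\|^2+\eta t\sum_{i=0}^na_i^2$. In each epoch put $y_i=u_i-h$ and $e_i=v_i-V_i$. By \eqref{eq:impl},
\[
y_i-y_{i+1}=\eta d_ix_i,\qquad d_i=\gamma e_{i+1}-e_i,\qquad\ip{y_i}{x_i}=e_i+a_i,\qquad e_n=-a_n .
\]
In particular, $\sum_{i\le n-2}d_i^2\le4\sum_ie_i^2$. Applying Lemma~\ref{lem:energy} to the successive epochs, we see that every iterate satisfies $\|y_i\|^2\le B$, and that
\begin{equation}\label{eq:regret}
\frac1{nt}\sum_{\text{epochs}}\sum_ie_i^2\le\lambda B .
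\end{equation}

(i): By Proposition~\ref{prop:paths}(ii), in each epoch
\[
\sum_i\|y_i\|_\Sigma^2\le32\sum_ie_i^2+8\sum_ia_i^2+4\lambda nB .
\]
Since $\frac1n\sum_ia_i^2\le\lambda B$, convexity and \eqref{eq:regret} give $\|w'-h\|_\Sigma^2\le44\lambda B$, which is the claim.

(ii): Take $V_i=V(s_i)$ and $h=w^*$. Then $a_i=0$ for $i<n$ and $|a_n|\le\|w^*\|$, so $B\le2\|w^*\|^2$. Each $y_i$ is a function of $s_i,\dots,s_n$, and Lemma~\ref{lem:adapted} gives
\[
\E\sum_i\|y_i\|_\Sigma^2\le38\,\E\sum_ie_i^2+6\|w^*\|^2/n .
\]
Divide by $n$, and use convexity, \eqref{eq:regret} and $\lambda\ge1/n$.
\end{proof}

\subsection{STEP 6: proof of the upper bounds}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
(i): For $t=1$ we have $\bar w=0$ in \eqref{eq:dec}. Combine Propositions~\ref{prop:zeta} and~\ref{prop:approx}(ii).

(ii): Truncation does not increase the error, and $\EE(\hat V_t)\le4R^2$ always. Condition \eqref{eq:cond} implies $\eta\tau\le1$, and $\NN(\lambda)\le\II(\lambda/\kappa)$. Hence \eqref{eq:dec} and Propositions~\ref{prop:zeta} and~\ref{prop:carry} give
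\begin{equation}\label{eq:master}
\E\,\EE(\hat V_t)\le3\,\E\big(\mathbf 1_\GG\,\EE(Sw^\circ)\big)+\frac{C\sigma^2\II(\lambda/\kappa)}{(1-\gamma)^2n}+\frac{20R^2}n .
\end{equation}
For fixed $h$ we have $\EE(Sw^\circ)\le2\EE(Sh)+2\|w^\circ-h\|_\Sigma^2$. Apply Proposition~\ref{prop:approx}(i) with $V_i=V(s_i)$. By stationarity, the sum appearing there has expectation at most $n\EE(Sh)+R^2$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:cons}.}
Take $\tau=\lceil3\tmix\log n\rceil$. Both $\NN_\infty(\lambda)$ and $\II(\lambda/\kappa)$ are at most $t$. So \eqref{eq:cond} holds for large $n$, and the last two terms in Theorem~\ref{thm:main}(ii) tend to zero. The infimum tends to zero because $\lambda\to0$ and $\inf_h\EE(Sh)=0$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:rates}.}
For $T>0$ we have
\begin{equation}\label{eq:cap}
\NN(1/T)\le\II(1/T)\le\int_0^\infty\log(1+c_0Tx^{-\alpha})\,dx=C_\alpha(c_0T)^{1/\alpha},
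\end{equation}
with $C_\alpha<\infty$ depending only on $\alpha$.

(i) and (ii): Let $T=\eta nt$, so that $T_n\le T\le2T_n$ and $\lambda\ge\lambda/\kappa\ge1/T$. Since $2\nu+1/\alpha>\theta$, the ratio $\NN_\infty(\lambda)/n\le c_0T^\theta/n$ decays as a power of $n$. Hence \eqref{eq:tau} and \eqref{eq:cond} hold for large $n$, for both choices of $\eta$. If $\nu\le1/2$, then
\[
\inf_h\big\{\EE(Sh)+\|h\|^2/T\big\}=\ip V{(I+TL)^{-1}V}\le R^2\sup_{\mu\ge0}\frac{\mu^{2\nu}}{1+T\mu}\le R^2T^{-2\nu}.
\]
As $T_n^{-2\nu}=T_n^{1/\alpha}/n=n^{-2\nu\alpha/(2\nu\alpha+1)}$, the claim follows from Theorem~\ref{thm:main}(ii) and \eqref{eq:cap}. If $\nu>1/2$, use \eqref{eq:master}, \eqref{eq:cap} and Proposition~\ref{prop:smooth} instead.

(iii): Choose $\eta$ so that $\lambda=\big(\sigma^2/(R^2(1-\gamma)^2n)\big)^{\alpha/(\alpha+1)}$. Then $\eta$ is proportional to $n^{-1/(\alpha+1)}$, so $\eta\tau\le1$ for large $n$. Apply Theorem~\ref{thm:main}(i) and \eqref{eq:cap}. \qed

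\subsection{STEP 7: proof of the lower bounds}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
(i): We use Assouad's method \cite{Tsy09}. Let
\[
m=\Big\lceil\Big(\frac{16nR^2}{\sigma^2H^2}\Big)^{1/(2\nu\alpha+1)}\Big\rceil,\qquad a=Rm^{-\nu\alpha},\qquad q=e^{-1/\tmix}.
\]
The states are the pairs $(j,\pm)$ with $1\le j\le m$. The chain stays put with probability $q$ and is otherwise redrawn uniformly, so $\beta(k)\le q^k$. Let $\phi(j,\pm)=\pm m^{(1-\alpha)/2}\psi_j$, where $(\psi_j)$ is the canonical basis of $\R^m$. Then $\Sigma=m^{-\alpha}I$ and, for all $z>0$,
\[
\NN_\infty(z)=\frac m{1+zm^\alpha}\le m(zm^\alpha)^{-\theta}\le z^{-\theta}.
\]
For $\omega\in\{\pm1\}^m$, let $V_\omega(j,\pm)=\pm a\omega_j$. Let $r_i$ be $(1-\gamma q)V_\omega(s_i)$ plus independent centered Gaussian noise of variance $\sigma^2/2$. Since $\E[V_\omega(s_{i+1})\mid s_i]=qV_\omega(s_i)$, the value function is $V_\omega$. It is an eigenfunction of $L$ with eigenvalue $m^{-\alpha}$, so the source condition holds. Also $\E[\eps_i^2\mid\FF_i]\le\sigma^2/2+a^2\le\sigma^2$ for large $n$. Thus all these problems belong to $\mathcal P$.

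We have $1-\gamma q\le(1-\gamma)+1/\tmix\le2/H$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the data is
\[
\frac nm\cdot\frac{4a^2(1-\gamma q)^2}{\sigma^2}\le1 .
\]
Draw $\omega$ uniformly. By Pinsker's inequality, for each $j$ the sign of $\hat V(j,+)$ differs from $\omega_j$ with probability at least $(1-2^{-1/2})/2>1/8$. Each such mistake contributes at least $a^2/(2m)$ to the error. The average risk is therefore at least $a^2/16$, which proves the claim.

(ii): Take a single state with $\phi=\sqrt c$, where $c=\min\{1,(2\eta nt)^{-1}\}$. Let $V=Rc^\nu$ and $r_i=(1-\gamma)V$. This problem belongs to $\mathcal P$. The predicted value starts at $0$, stays in $[0,V]$, and increases by at most $\eta cV$ per update. It thus never exceeds $V/2$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:online}.}
The upper bound is Theorem~\ref{thm:main}(i) with $\tau=1$, $\sigma=3$ and $\NN(\lambda)\le2$. For the lower bound, let $\Delta_i=\sum_{l<i}\delta_l$ and $\Theta=n^{2/3}$, and define
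\[
J_0=\{i:\Delta_i\le\Theta\},\qquad J_k=\{i:2^{k-1}\Theta<\Delta_i\le2^k\Theta\}\quad(k\ge1).
\]
There is $k\ge0$ with $\sum_{i\in J_k}q_i\ge2^{-k-1}$. Fix it and set $c=2^{-k-1}/\Theta$, so that $c\Delta_i\le1/2$ on $J_k$.

\emph{Case $k=0$.} Take a single state with $\phi=(\sqrt c,0)$, $V=\sqrt c$ and $r_i=(1-\gamma)V$. As above, all predicted values lie in $[0,V]$, and those with $i\in J_0$ are at most $V/2$. The error of the average is at least $(V/4)^2=n^{-2/3}/32$.

\emph{Case $k\ge1$.} Let the states be i.i.d.\ uniform on $\{0,1\}$, with $\phi(1)=(1,0)$ and $\phi(0)=(0,\sqrt c)$. Let $r_i=1-\gamma/2$ if $s_i=1$, and $r_i=-\gamma s_{i+1}$ if $s_i=0$. Then $V(s)=s$, $w^*=(1,0)$ and $\eps_i=\gamma s_i(s_{i+1}-1/2)$. Define the conditional mean errors
\[
A_i(s)=\E[\ip{w_i}{\phi(1)}-1\mid s_i=s],\qquad B_i(s)=\E[\ip{w_i}{\phi(0)}\mid s_i=s].
\]
Then $A_0\equiv-1$ and $B_0\equiv0$. Since $s_{i+1}$ is independent of $(w_i,s_i)$, \eqref{eq:online} gives
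\begin{align*}
2A_{i+1}(1)&=A_i(0)+(1-\delta_i+\gamma\delta_i)A_i(1)+\gamma\delta_i/2,\\
2A_{i+1}(0)&=A_i(0)+(1-\delta_i)A_i(1)+\gamma\delta_iB_i(1)-\gamma\delta_i/2,\\
2B_{i+1}(1)&=B_i(1)+(1-c\delta_i)B_i(0)+\gamma c\delta_iA_i(0),\\
2B_{i+1}(0)&=B_i(1)+(1-c\delta_i+\gamma c\delta_i)B_i(0).
\end{align*}
Set $\delta_n=0$. Because the steps are nonincreasing, induction shows that
\[
A_i(1)\le0,\qquad A_i(0)\le-\gamma\delta_i/2,\qquad B_i(0)\le0,\qquad B_i(1)\le0 .
\]
Hence $b_i=\E\ip{w_i}{\phi(0)}=(B_i(0)+B_i(1))/2$ is nonpositive and satisfies
\[
b_{i+1}\le(1-c\delta_i)b_i-\gamma^2c\,\delta_i^2/8 .
\]
For $i\in J_k$ we have $\prod_{l<i}(1-c\delta_l)\ge1-c\Delta_i\ge1/2$, so
\[
b_i\le-\frac{\gamma^2c}{16}\sum_{l<i}\delta_l^2\le-\frac{\gamma^2c\,\Delta_i^2}{16n}\le-\frac{\gamma^2\,2^{k-3}\,\Theta}{16n}.
\]
It follows that $\sum_{i=0}^nq_ib_i\le-2^{-8}\gamma^2n^{-1/3}$. State $0$ has value $0$ and probability $1/2$, so Jensen's inequality gives the claim. \qed

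\section{Smoother value functions}\label{app:smooth}

For $\nu>1/2$, the infimum in Theorem~\ref{thm:main}(ii) does not decay faster than $\lambda$. The following estimate replaces it and completes the proof of Theorem~\ref{thm:rates}(i).

\begin{proposition}\label{prop:smooth}
Let $\eta=1/n$, and assume \eqref{eq:tau} and \eqref{eq:cond}. Let $V=L^\nu g$ with $\nu\in(1/2,1]$ and $\|g\|_\rho\le R$. Then, on $\GG$,
\[
\EE(Sw^\circ)\le\frac{CR^2}{1-\gamma}\Big(\lambda^{2\nu}+\frac1n\Big).
\]
\end{proposition}

\begin{proof}
By the polar decomposition of $S$, we have $V=Sw^*$ with $w^*=\Sigma^{\nu-1/2}g'$ and $\|g'\|\le R$. In particular, $\|w^*\|^2_{(\Sigma+\lambda)^{-1}}\le R^2\lambda^{2\nu-2}$.

The constant sequence $w^*$ is a sweep for the rewards $\ip{w^*}{x_i-\gamma x_{i+1}}$. By linearity,
\[
w^\circ-w^*=w'-\bar M\tilde w,\qquad\tilde w=\frac1t\sum_{k<t}M^kw^*,
\]
where $w'$ is the average in Proposition~\ref{prop:approx}(i) for the sequence $(0,\dots,0,V(s_n))$. That proposition with $h=0$ gives $\|w'\|_\Sigma^2\le44R^2/((1-\gamma)n)$. By \eqref{eq:Mbar}, it remains to show that $[\tilde w]^2\le CR^2\lambda^{2\nu}$.

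\emph{Two inequalities for one epoch.} Let $A=I-M$ and $\Gamma=6/(1-\gamma)$. For the sweep from $w$ with zero rewards, write $d_i=\gamma v_{i+1}-v_i$ and $\delta=\|Dw\|/\sqrt{1-\gamma}$. Lemma~\ref{lem:epoch}(i) gives $\frac1n\sum_iv_i^2\le\delta^2$, so $\frac1n\sum_id_i^2\le4\delta^2$ and $\|u_i-w\|\le2\delta$. Hence
\[
\frac1n\sum_i\ip w{x_i}^2\le\frac{9\|Dw\|^2}{1-\gamma}\qquad\text{for all }w\in\hh .
\]
We combine this first with $Aw=-\frac1n\sum_id_ix_i$, and then with Proposition~\ref{prop:paths}(i). For all $w,z\in\hh$,
\begin{equation}\label{eq:sector}
\ip{Aw}z\le\Gamma\|Dw\|\,\|Dz\|,\qquad\|w\|^2_{\Sigma+\lambda}\le3\Gamma\,[w]^2 .
\end{equation}

\emph{A resolvent.} Since $\|Dw\|^2=2\ip{Aw}w-\|Aw\|^2$, the operator $I+tA$ is coercive. Let $h=(I+tA)^{-1}w^*$. By \eqref{eq:sector},
\[
\frac t2[h]^2\le\ip{(I+tA)h}h=\ip{w^*}h\le\sqrt{3\Gamma}\,R\lambda^{\nu-1}[h],
\]
and therefore $[h]^2\le12\Gamma R^2\lambda^{2\nu-2}/t^2$. Moreover,
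\begin{equation}\label{eq:three}
\tilde w=\frac1t\sum_{k<t}M^kh+h-M^th .
\end{equation}
Telescoping gives $\sum_k\|DM^kh\|^2\le\|h\|^2$. So the first term satisfies $\big[\frac1t\sum_{k<t}M^kh\big]^2\le2\|h\|^2/t\le2[h]^2$.

\emph{The last term.} We use the standard weighted energy argument for sectorial forms. Let $z_k=M^kAh$ and $X=\sum_{k\le t}(k+1)\|z_k\|^2$. By \eqref{eq:sector}, $\|z_k\|^2\le\Gamma\|DM^kh\|\,\|Dz_k\|$. The Cauchy--Schwarz inequality and summation by parts give
\[
X\le\Gamma\|h\|\Big(\sum_{k\le t}(k+1)^2\big(\|z_k\|^2-\|z_{k+1}\|^2\big)\Big)^{1/2}\le\Gamma\|h\|\sqrt{2X}.
\]
As $\|z_k\|$ is nonincreasing, $t^2\|z_t\|^2/2\le X\le2\Gamma^2\|h\|^2$. Thus $\|DM^th\|^2\le2\ip{z_t}{M^th}\le4\Gamma\|h\|^2/t$, and $[M^th]^2\le(4\Gamma+1)[h]^2$.

Inserting these bounds in \eqref{eq:three}, we obtain $[\tilde w]^2\le C\Gamma[h]^2\le C(\Gamma/t)^2R^2\lambda^{2\nu-2}$. Since $\Gamma/t=6\lambda$, the proof is complete.
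\end{proof}

\end{document}
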